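# An Exponential Worst-Case Lower Bound for Leaps-and-Bounds with Optimality Tests of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Huo (2006) strengthened the leaps-and-bounds algorithm with an optimality test based on the coefficients and residuals of a fitted subset. We bound what further tests of this kind can achieve. Suppose a search learns about real-valued data only through a countable collection of semialgebraic tests. Each test reads one coherence, together with the residual sums of squares, coefficients and residual correlations of at most $r$ subsets. If the search always returns an exactly optimal subset, then on some regression with $m$ covariates it examines at least $(3^L-1)/2$ subsets, where $L=\lfloor m/(729(r+2))\rfloor$. This holds however small the correlations among the covariates are required to be, and a similar bound holds for randomized searches. A polynomial number of subsets therefore requires $r$ of order at least $m/\log m$, while $r=m+1$ suffices.

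**AMS Subject Classification.** Primary 62J05, secondary 68Q17.

**Key Words and Phrases.** subset selection, leaps and bounds, optimality tests, coherence, algebraic decision trees.

## 1 Introduction

Consider the regression model $y=\Phi x+\varepsilon$, with $n$ observations and $m$ standardized covariates $\phi_1,\dots,\phi_m$. For $\Omega\subset[m]=\{1,\dots,m\}$, let $\mathrm{RSS}(\Omega)$ be the residual sum of squares of the least squares fit on $\Omega$. The leaps-and-bounds (LB) algorithm of Furnival and Wilson (1974) solves, for each $k$,

$$\text{(FW)}\qquad \min\ \mathrm{RSS}(\Omega)\quad\text{subject to } |\Omega|=k.$$

LB discards subsets by comparing two residual sums of squares. The LBOT algorithm of Ni and Huo (2006) adds a test that reads the coefficients and residual correlations of the current best subset, together with a coherence. They measure performance by the number of subsets examined.

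We ask how far this number can be lowered by better tests, better scanning orders and better inference from the outcomes. Call the number of fitted subsets that one test reads its *arity*. Theorem 4.1 shows that an exact search with tests of arity $r$ examines, in the worst case over real data, a number of subsets exponential in $m/r$. Neither the number of tests applied nor their cost is restricted. The hard designs are arbitrarily close to orthogonal, which is the regime where the test in LBOT applies.

Subset selection is NP-hard (Natarajan, 1995; Huo and Ni, 2007). Stronger conditional results are in Foster et al. (2015), Çivril (2017) and Lin et al. (2026). These concern running time, and do not bound the number of subsets when tests may be expensive. The classical unconditional result is due to Cover and Van Campenhout (1977), who show that subsets of measurements in classification can be ranked in any monotone order. No such freedom is available here, because $m+1$ fits determine all the others (Section 5).

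The closest work in method is Erickson (1999). He proves a lower bound of order $N^{\lceil d/2\rceil}$ for $d$-SUM on $N$ numbers, for linear tests that read $d$ of them; see also Ailon and Chazelle (2005). We borrow his strategy of hiding many infinitesimal modifications of one input. His bound collapses when the arity is doubled (Kane et al., 2019). Likewise, any *additive* criterion can be minimized over any family of subsets of $[m]$ with $O(m^2\log^2m)$ comparisons (Cohen-Addad et al., 2025). Least squares behaves differently: our bound covers nonlinear tests, and it stays superpolynomial for $r=o(m/\log m)$. We know of no earlier superpolynomial bound for arbitrary tests on coefficients and residuals.

The idea is as follows. We build a flexible family of regressions in which exponentially many subsets tie for the optimum. A small perturbation makes any one of them the unique winner. *As far as $r$ given fits can tell, the perturbed regression is almost always another member of the tied family.*

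Section 2 fixes the notation and the model of search. Section 3 constructs the regressions, and Section 4 proves the lower bound. Section 5 gives a search of arity $m+1$. Sections 6 and 7 contain a discussion and the conclusion.

## 2 Review of Basics

### 2.1 Fits of Submodels

All variables are centered, so the intercept plays no role. We identify a regression with the Gram matrix $Q$ of $(-y,\phi_1,\dots,\phi_m)$ before the covariates are rescaled to unit length. It is indexed by $0,\dots,m$ and assumed positive definite. Every positive definite $Q$ occurs when $n\ge m+2$.

The *fit* $b_\Omega=b_\Omega(Q)\in\mathbb R^{m+1}$ is the unique vector $b$ with

$$b_0=1,\qquad b_i=0\ \ (i\in[m]\setminus\Omega),\qquad (Qb)_i=0\ \ (i\in\Omega).\tag{2.1}$$

It satisfies $(Qb_\Omega)_0=\mathrm{RSS}(\Omega)$. Following the optimality tests list of LBOT, the *row* of $\Omega$ consists of $\mathrm{RSS}(\Omega)$, the coefficients $\hat\beta(\Omega)$ and the residual correlations $\Phi^T\varepsilon(\Omega)$, all for standardized covariates. The row is a function of $b_\Omega$, $Qb_\Omega$ and the diagonal of $Q$.

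Let $R_\Omega$ be the inverse of $Q_{\Omega\Omega}$, padded with zeros. Let $e_i$ denote a coordinate vector, and let $\mathbb R^K=\operatorname{span}\{e_i:i\in K\}$. Three facts follow from (2.1).

- **(F1)** If $(Q'-Q)b_\Omega(Q)=0$, then $b_\Omega(Q')=b_\Omega(Q)$.
- **(F2)** Along a smooth curve of matrices, $\dot b_\Omega=-R_\Omega\dot Qb_\Omega$.
- **(F3)** If $Q_{0i}\neq0$, then $b_{\{i\}}-b_\emptyset$ is a nonzero multiple of $e_i$.

### 2.2 Two Linear Algebra Results

**Lemma 2.1** *Let $F(t)$ be a smooth matrix function of constant rank. If $F(0)c=0$ and $\zeta^TF(0)=0$, then $\zeta^T\dot F(0)c=0$.*

**Proof.** Extend $c$ to a smooth $c(t)$ with $F(t)c(t)=0$. Differentiate, and multiply by $\zeta^T$. $\square$

The next lemma is checked by multiplication. Here $Y^+=(Y^TY)^{-1}Y^T$, and matrices may have no columns.

**Lemma 2.2** *Suppose $Y$ and $V$ have full column rank and $V^TU=G^TY$. For any square $A$, the matrix*

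$$A'=A+(U-AY)Y^++(V^+)^T(G^T-V^TA)(I-YY^+)$$

*satisfies $A'Y=U$ and $V^TA'=G^T$.*

### 2.3 Tests and Searches

The *coherence* $\mu(\Omega')$ is the largest absolute correlation between two covariates in $\Omega'$. A *test of arity $r$* names subsets $\Omega_1,\dots,\Omega_r$ and $\Omega'$. It applies a function with finitely many values to $\mu(\Omega')$ and the rows of $\Omega_1,\dots,\Omega_r$. The level sets of this function must be semialgebraic, that is, finite Boolean combinations of polynomial inequalities.

A *search* applies tests from a countable collection $\mathcal T$, choosing each one in any way from the earlier outcomes, and then returns a subset. It has no other access to the data. A subset is *examined* if some test reads its row. For example, $\mathcal T$ may contain all tests of arity $r$ with rational coefficients.

The test in LB has arity 2. Test (4.4) of Ni and Huo has arity 1. So does their pre-sorting, which reads the row of $\emptyset$.

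A *variant* of a test replaces $\mu(\Omega')$ by the absolute correlation of one fixed pair in $\Omega'$.

## 3 Subset Arrangement and the Hard Regressions

Fix $r\ge1$, $\mu_0>0$ and a countable collection $\mathcal T$ of tests of arity at most $r$. Let $\mathcal R$ be the set of regressions with $\mu([m])<\mu_0$. Put

$$\rho=r+2,\qquad D=10\rho,\qquad J=4D,\qquad w=2J+2,\qquad L=\lfloor m/(729\rho)\rfloor,$$

and assume $L\geq1$.

### 3.1 Blocks and Candidates

Since $(8L+1)w\le729\rho L\le m$, we can split $[m]$ into *blocks*, arranged in *groups* of two kinds.

- *Choice groups* $1,\dots,2L$ have three blocks each, of size $w$.
- *Junction groups* $0,\dots,2L$ have one block each, of size at least $w$.

Let $w_g$ be the block size in group $g$. When a block $v$ and a group $g$ appear in the same term, $g$ is the group of $v$.

A *candidate* is a union of one block from each group. There are $9^L$ candidates, all of size $k=m-4Lw$. Let $d(\Omega)$ be the minimum of $|\Omega\triangle X|$ over candidates $X$. We say $\Omega$ is *near* $X$ if $|\Omega\triangle X|\le2D$. Distinct candidates differ in at least $2w>4D$ covariates, so each subset is near at most one candidate. Subsets of size at most one are near none.

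Give the groups weights $\omega_g$ that sum to one and are proportional to distinct powers of 4. For a matrix $\Lambda$, let $\Lambda_\Omega$ denote its columns in $\Omega$.

**Lemma 3.1** *There is a $J\times m$ matrix $\Lambda$, with $\Lambda_v\mathbf 1=0$ and $\Lambda_v\Lambda_v^T=\omega_gI$ for every block $v$, such that:*

1. *$\operatorname{rank}(I-\Lambda_\Omega\Lambda_\Omega^T)\ge\min(J,d(\Omega))$ for every $\Omega$;*
2. *every square submatrix of $\Lambda$ is nonsingular;*
3. *$\Lambda_\Omega\mathbf 1\ne0$ unless $\Omega$ is a union of blocks.*

**Proof.** Write $\Lambda_v=\omega_g^{1/2}O_v$, where the rows of $O_v$ are orthonormal and orthogonal to $\mathbf 1$. These matrices range over a product of Stiefel manifolds, which is connected and real-analytic. Each of the finitely many requirements says that an analytic function is nonzero. It is therefore enough to meet them one at a time.

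Any $J$ or fewer columns of $O_v$ can be prescribed, provided they are small. Indeed, append the negative of their sum to obtain a matrix $O'$. Fill the remaining columns, at least $J+1$ in number, with $(I-O'O'^T)^{1/2}O''$, where $O''$ has orthonormal rows orthogonal to $\mathbf 1$. This gives part 2.

For part 3, take a block $v$ split by $\Omega$, and choose $O_v$ whose columns in $\Omega$ have a nonzero sum. One of $\pm O_v$ works.

For part 1, first suppose some block $v$ has more than $J$ elements both inside and outside $\Omega$. Take $O_v=\cos\alpha\,O'+\sin\alpha\,O''$, where $O'$ and $O''$ are admissible choices supported inside and outside $\Omega$, respectively. Then $I-\Lambda_\Omega\Lambda_\Omega^T$ is a fixed matrix minus $\omega_g\cos^2\alpha\,I$, which is nonsingular for some $\alpha$.

Otherwise there is a union of blocks $X$ that differs from $\Omega$ in at most $J$ elements of each block. Let $n_g$ count its blocks in group $g$.

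- If $X$ is not a candidate, set the columns in $\Omega\triangle X$ to zero. The matrix becomes $\sum_g\omega_g(1-n_g)I$. The scalar is nonzero, because $|1-n_g|\le2$ and the term of largest weight with $n_g\neq1$ dominates.
- If $X$ is a candidate, the matrix is $\sum_{i\in\Omega\triangle X}\pm\Lambda_i\Lambda_i^T$. Make $\min(J,|\Omega\triangle X|)$ of these columns independent and the others zero. $\square$

Fix such a $\Lambda$. In each block $v$, fix a unit vector $\gamma_v$ orthogonal to $\mathbf 1$ and to the rows of $\Lambda_v$.

### 3.2 A Family in Which All Candidates Tie

Let $\theta$ consist of a scalar $\eta$, a $|v|\times|v|$ matrix $A_v$ for each block, and a $J\times J$ matrix $C_g$ for each group. Write

$$\bar x_v=A_vx_v,\qquad \ell(x)=\sum_vC_g\Lambda_v\bar x_v,\qquad W_g=\omega_gC_gC_g^T,\qquad W=\sum_gW_g.$$

Define a symmetric matrix $F_\theta$ by

$$x^TF_\theta x=x_0^2+\sum_v\|\bar x_v-x_0\mathbf 1\|^2-\ell(x)^TW^{-1}\ell(x)+\eta\sum_g\Big(\sum_{v\in g}\mathbf 1^T\bar x_v-w_gx_0\Big)^2.$$

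With a further $J\times(m+1)$ matrix $P$, our family is

$$Q(\theta,P)=F_\theta+P^TP.\tag{3.1}$$

The *origin* is the parameter $\eta=0$, $A_v=I$, $C_g=I$, $P=(0,\Lambda)$. There $x^TQx=x_0^2+\sum_{i=1}^m(x_i-x_0)^2$, which is an orthogonal design.

For a candidate $X$ and $s\in\mathbb R^J$, let $u_v(s)=\mathbf 1+\Lambda_v^TC_g^Ts$. Define $x(X,s)$ by $x_0=1$, $\bar x_v=u_v(s)$ for $v\subset X$, and $x_v=0$ otherwise. At this point $\ell(x)=Ws$, and every square multiplied by $\eta$ vanishes. Hence

$$(F_\theta x)_0=1+m-k,\qquad (F_\theta x)_v=\begin{cases}0,&v\subset X,\\-A_v^Tu_v(s),&v\not\subset X.\end{cases}\tag{3.2}$$

We use the following notation.

- Write $x(X,s)=x(X,0)+N_Xs$ and $\Gamma_X=PN_X$. At the origin, $\Gamma_X=I$.
- Let $s_X=-\Gamma_X^{-1}Px(X,0)$.
- The *defect* $\delta_X(x)\in\mathbb R^m$ has entries $(Qx)_i$ for $i\in X$ and $x_i$ for $i\notin X$. It vanishes exactly on the multiples of $b_X$.
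- The $J\times m$ matrix $Z_X$ has blocks $\Gamma_X^{-T}C_g\Lambda_vA_v^{-T}$ for $v\subset X$, and $\Gamma_X^{-T}C_g\Lambda_vA_v$ otherwise.
- Let $M_\Omega=I-PR_\Omega P^T$.

**Lemma 3.2** *On a small open ball $\mathcal O$ around the origin, $Q\in\mathcal R$, every $Q_{0i}$ is nonzero, all the inverses above exist, and the following hold.*

1. *Every candidate satisfies $b_X=x(X,s_X)$, $Pb_X=0$ and $\mathrm{RSS}(X)=1+m-k$.*
2. *$Px=Z_X\delta_X(x)$ for every vector $x$ and candidate $X$.*
3. *$\operatorname{rank}M_\Omega\ge\min(J,d(\Omega))$.*
4. *Let $\mathcal A$ be a family of subsets $\Omega$, each near a candidate $X(\Omega)$. Put*
$$\mathcal K(\mathcal A)=\{(X(\Omega),i):\ \Omega\in\mathcal A,\ i\in\Omega\triangle X(\Omega)\},$$
*and let $Z$ have the columns $Z_Xe_i$ for $(X,i)\in\mathcal K(\mathcal A)$. Then $\sum_{\Omega\in\mathcal A}M_\Omega=Z\,\Xi Z^T$ with $\Xi$ nonsingular.*

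**Proof.** The opening claims follow by continuity. Part 1 follows from (2.1) and (3.2). Part 3 holds at the origin by Lemma 3.1, and rank cannot drop nearby.

By (3.2), $F_\theta N_X$ vanishes on $\{0\}\cup X$ and equals $-A_v^T\Lambda_v^TC_g^T$ on each other block. Part 2 is then the identity $\Gamma_X^TPx=N_X^TQx-(F_\theta N_X)^Tx$.

For part 4, note that $QN_X$ and $P^T\Gamma_X$ agree on the indices in $X$. Thus $R_XP^T=N_X\Gamma_X^{-1}$ and $M_X=0$, so

$$M_\Omega=P(R_X-R_\Omega)P^T.$$

Every vector in the range of $R_X-R_\Omega$ has $x_0=0$ and a defect supported in $\Omega\triangle X$. The map $\delta_X$ is an isomorphism from $\{x_0=0\}$ onto $\mathbb R^m$. Let $Y$ have the columns $\delta_X^{-1}(e_i)$ for $i\in\Omega\triangle X$. By symmetry, $R_X-R_\Omega=Y\Xi_\Omega Y^T$, with $\Xi_\Omega$ continuous in the parameter. By part 2, the columns of $PY$ are the vectors $Z_Xe_i$.

Take $X=X(\Omega)$, and add the matrices $\Xi_\Omega$, padded with zeros, to get $\Xi$. At the origin, $\Xi_\Omega$ is diagonal, with entry $+1$ if $i\in X$ and $-1$ otherwise. The sign depends only on $(X,i)$, so $\Xi$ is nonsingular there. There are finitely many families $\mathcal A$, so this persists on a small ball. $\square$

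**Lemma 3.3** *Some parameter $(\theta,P)\in\mathcal O$ has the following properties.*

- **(G1)** *Every $k$-subset that is not a candidate has $\mathrm{RSS}>1+m-k$.*
- **(G2)** *Any $J$ or fewer of the vectors $s_X$ are linearly independent. So are any $J$ or fewer of the vectors $Z_Xe_i$, indexed by pairs $(X,i)$.*
- **(G3)** *For every family of subsets, the ranks of $(b_\Omega)$ and of $(Pb_\Omega)$ are constant near this parameter.*
- **(G4)** *For each variant of each test in $\mathcal T$, the outcome on (3.1) is constant near this parameter.*

**Proof.** Take $A_v=I$, $C_g=I$, a small $\eta>0$, and $P=\sqrt{1+\eta}\,(0,\Lambda)$. This adds nonnegative terms to the form at the origin. A $k$-subset $\Omega$ then has $\mathrm{RSS}\geq1+m-k$. Equality requires $\Lambda_\Omega\mathbf 1=0$ and exactly $w_g$ elements of $\Omega$ in each group, so that $\Omega$ is a candidate. Thus (G1) holds on a nonempty open set.

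By Baire's theorem, it remains to show that each of the countably many other conditions holds on a dense open set. For (G3), this is so because the entries are rational functions. For (G4), the level sets of an outcome are semialgebraic in the parameter, so their boundaries are nowhere dense (Bochnak et al., 1998).

For (G2), we show that the determinant formed from the first $J'$ coordinates of any $J'\le J$ of the vectors is a nonzero rational function. We may check this outside $\mathcal O$. Take $A_v=I$, $C_g=I$, $Pe_0=-\mathbf 1$ and $P_v=\omega_g^{-1}\operatorname{diag}(a_v)\Lambda_v$, with $a_v\in\mathbb R^J$. Writing $a(X)=\sum_{v\subset X}a_v$, we get

$$(s_X)_h=1/a_h(X),\qquad (Z_Xe_i)_h=\Lambda_{hi}/a_h(X).$$

For fixed $h$, the functions $1/a_h(X)$ have their poles on distinct hyperplanes, so they are linearly independent. The possible vectors $(1/a_h(X))_X$ therefore span the space of all functions of $X$.

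The determinant is linear in each of these vectors, and they can be varied separately. If it vanished identically, it would still vanish after we replace the $h$th vector by the indicator of the candidate in column $h$. For the $s_X$, this replacement gives the identity matrix. For the $Z_Xe_i$, it gives a block diagonal matrix whose blocks are square submatrices of $\Lambda$. Both are nonsingular. $\square$

From now on, $(\theta,P)$ is this parameter and $Q^*=Q(\theta,P)$.

### 3.3 Promoting One Candidate

Fix a candidate $T$ and a small $\tau>0$. Consider the linear forms $\sigma_v=\gamma_v^T\bar x_v$, and denote those of the junction blocks by $t_0,\dots,t_{2L}$. Put

$$\kappa_j^{\pm}=\sqrt{\frac{\tau}{2(1\pm\tau)}}\,(t_{j-1}\pm t_j).$$

For a block $v$ in choice group $j$, let $\kappa_v=\kappa_j^+$ if $v\subset T$, and $\kappa_v=\kappa_j^-$ otherwise. Define $Q_T$ by $x^TQ_Tx=x^TQ^*x+h_T(x)$, where

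$$h_T(x)=\sum_{j=1}^{2L}\Big[(\kappa_j^-)^2+2\sum_{v\in\text{choice group }j}\sigma_v\kappa_v\Big]-2\tau x_0(t_0+t_{2L})+2\tau^2x_0^2.$$

Then $Q_T\to Q^*$ as $\tau\to0$. We say that $T$ *avoids* a candidate $X$ if they differ in one of the first $L$ choice groups and also in one of the last $L$.

**Lemma 3.4** *Let $b'_\Omega=b_\Omega(Q_T)$. The following hold for small $\tau$.*

1. *$Q_T\in\mathcal R$, and $T$ is its unique best $k$-subset. Every other candidate has $\mathrm{RSS}=1+m-k$.*
2. *Suppose $T$ avoids the candidates $X$ and $X'$, and they contain different blocks $v\subset X$ and $v'\subset X'$ of one choice group. Then*
$$\langle (b'_X)_v,(Q_Tb'_{X'})_v\rangle=\langle (b'_{X'})_{v'},(Q_Tb'_X)_{v'}\rangle.\tag{3.3}$$

**Proof.** For a candidate $X$, take $x_0=1$, $\bar x_v=u_v(s)+\sigma_v\gamma_v$ on its blocks, and zero elsewhere. Choose $s$ so that $Px=0$. As in (3.2), $(F_\theta x)_v=A_v^T(\bar x_v-u_v(s))$. Hence $x=b'_X$ if the $\sigma_v$ minimize $\sum_{v\subset X}\sigma_v^2+h_T$. The minimum value is then $\mathrm{RSS}(X)-(1+m-k)$.

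Let $\tau_j=\tau$ if $X$ agrees with $T$ in choice group $j$, and $\tau_j=0$ otherwise. Minimizing over the choice blocks gives $\sigma_v=-\kappa_v$ and leaves

$$t_0^2+\sum_{j=1}^{2L}\frac{(t_j-\tau_jt_{j-1})^2}{1-\tau_j^2}-2\tau(t_0+t_{2L})+2\tau^2.$$

The quadratic part is $t^T\Sigma^{-1}t$ for the familiar correlation matrix of a Gaussian Markov chain, $\Sigma_{ij}=\prod_{i<l\le j}\tau_l$ for $i\le j$. The minimizer is $t_i=\tau(\Sigma_{0i}+\Sigma_{i,2L})$. The minimum is $-2\tau^2\prod_j\tau_j$, which is negative for $X=T$ and zero otherwise. Part 1 follows from (G1) and continuity.

For part 2, let the group be $g$, with number $j$, and mark the values of $s,t,\kappa$ for $X'$ with primes. We have

$$(b'_X)_v=A_v^{-1}(u_v(s)-\kappa_v\gamma_v),\qquad (Q_Tb'_{X'})_v=-A_v^T(u_v(s')-\kappa'_v\gamma_v).$$

The left side of (3.3) is thus $-(w+s^TW_gs'+\kappa_v\kappa_v')$. The right side is the same with $v'$ in place of $v$. They agree if neither block lies in $T$.

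Otherwise, assume by symmetry that $v\subset T$. Then

$$(1-\tau^2)(\kappa_v\kappa_v'-\kappa_{v'}\kappa'_{v'})=\tau\big[t'_{j-1}(t_j-\tau t_{j-1})+t'_j(t_{j-1}-\tau t_j)\big].$$

If $j\le L$, avoidance gives $t_j=\tau t_{j-1}$ and $t_j'=0$. If $j>L$, it gives $t_{j-1}=\tau t_j$ and $t'_{j-1}=0$. In both cases the bracket vanishes. $\square$

## 4 The Limit of Additional Optimality Tests

### 4.1 The Lower Bound

**Theorem 4.1** *Let $r\ge1$, $L=\lfloor m/(729(r+2))\rfloor\ge1$, $n\ge m+2$ and $\mu_0>0$. Let $\mathcal R$ be the set of regressions with coherence below $\mu_0$, and let $k$ be as in Section 3.1. Consider searches, in the sense of Section 2.3, that use a given countable collection of tests of arity at most $r$.*

1. *There is one regression $Q^*\in\mathcal R$ with the following property. Every deterministic search that stops with a best $k$-subset on all of $\mathcal R$ examines at least $(3^L-1)/2$ subsets on $Q^*$.*
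2. *Suppose that, on each member of $\mathcal R$, a randomized search almost surely stops after examining at most $q$ subsets. Then the infimum of its success probability, over the members of $\mathcal R$ with a unique best $k$-subset, is at most $(2q+1)3^{-L}$.*

In part 1, $Q^*$ does not depend on the search. The bound thus applies even to a search that is designed with $Q^*$ in mind and only has to verify its answer.

### 4.2 Proof of Theorem 4.1

We will imitate $Q_T$ within the family (3.1). Changing $\theta$ reproduces the fits of candidates, and changing $P$ reproduces the remaining fits. The first lemma shows that $P$ has enough influence on the latter.

**Lemma 4.2** *Let $\mathcal F$ be a family of subsets with at most $D$ non-candidates. Suppose it contains every candidate near one of its members. Then, at $Q^*$,*

$$\operatorname{span}\{b_\Omega:\Omega\in\mathcal F\}\cap\ker P=\operatorname{span}\{b_X:X\in\mathcal F\text{ is a candidate}\}.$$

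**Proof.** The right side lies in the left by Lemma 3.2(1). For the converse, it suffices to consider $b=\sum_{\Omega\in\mathcal A}c_\Omega b_\Omega$ with $Pb=0$, where $\mathcal A\subset\mathcal F$ consists of non-candidates with independent fits and all $c_\Omega\ne0$. Let $\mathcal N$ be the span of the $Pb_\Omega$ for $\Omega\in\mathcal A$. Its dimension is at most $D$.

Take $\xi,\zeta\perp\mathcal N$ and any $p\in\mathbb R^{m+1}$, and move $P$ in the direction $\xi p^T$. Then $\dot Qb_\Omega=(p^Tb_\Omega)P^T\xi$. By (F2), the derivative of $Pb_\Omega$ is $(p^Tb_\Omega)M_\Omega\xi$. Lemma 2.1 applies by (G3). Since $p$ is arbitrary, it gives

$$\sum_{\Omega\in\mathcal A}c_\Omega(\zeta^TM_\Omega\xi)\,b_\Omega=0.$$

By independence, each $M_\Omega$ vanishes as a bilinear form on $\mathcal N^\perp$. So every sum of these matrices has rank at most $2D$. By Lemma 3.2(3), each $\Omega\in\mathcal A$ is near a candidate $X(\Omega)$, which lies in $\mathcal F$.

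We claim that $|\mathcal K(\mathcal A)|\le2D$. Add the members of $\mathcal A$ one at a time. If the bound held before a step, the new subfamily $\mathcal A'$ has $|\mathcal K(\mathcal A')|\le4D=J$. By (G2) and Lemma 3.2(4), $\sum_{\Omega\in\mathcal A'}M_\Omega$ has rank $|\mathcal K(\mathcal A')|$. This restores the bound $2D$.

Now put $x_X=\sum_{X(\Omega)=X}c_\Omega b_\Omega$. By Lemma 3.2(2),

$$0=Pb=\sum_XZ_X\delta_X(x_X).$$

Each $\delta_X(b_\Omega)$ is supported in $\Omega\triangle X$, so this is a linear relation among the columns indexed by $\mathcal K(\mathcal A)$. By (G2), every $\delta_X(x_X)$ is zero. Hence each $x_X$ is a multiple of $b_X$. $\square$

**Lemma 4.3** *Let $\mathcal S$ be a family of at most $\rho$ subsets, including $\emptyset$. Let $\mathcal X$ be the set of candidates near its members, and suppose $T$ avoids all of them. Then for small $\tau$ there are parameters $(\theta',P')$, tending to $(\theta,P)$ as $\tau\to0$, such that $Q(\theta',P')$ and $Q_T$ have the same diagonal and the same $b_\Omega$ and $Qb_\Omega$ for all $\Omega\in\mathcal S$.*

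**Proof.** Write $b_\Omega$ for fits under $Q^*$ and $b'_\Omega$ for fits under $Q_T$. All limits are as $\tau\to0$.

*Step 1: matching the candidates.* The vectors $s_X$, $X\in\mathcal X$, are independent by (G2). For each choice group $g$, we seek a symmetric $W'_g$ such that

$$w+s_X^TW_g's_{X'}=-\langle(b'_X)_v,(Q_Tb'_{X'})_v\rangle\tag{4.1}$$

for all $X,X'\in\mathcal X$ and $v\in g$ with $v\subset X$ and $v\not\subset X'$. By (3.3), the prescribed values are symmetric in $X$ and $X'$. By (3.2), they tend to $w+s_X^TW_gs_{X'}$. Hence there is a solution with $W'_g\to W_g$.

Set $C'_g=(W_g')^{1/2}W_g^{-1/2}C_g$, so that $\omega_gC'_gC_g'^T=W'_g$. Keep $\eta$, and keep $C_g$ for the junction groups. Let $u'_v$ be the resulting maps.

For each block $v$, form four matrices.

- $Y$ and $U$ have the columns $(b'_X)_v$ and $u'_v(s_X)$, for those $X\in\mathcal X$ that contain $v$.
- $G$ and $V$ have the columns $-(Q_Tb'_X)_v$ and $u'_v(s_X)$, for the other $X\in\mathcal X$.

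Equation (4.1) says that $V^TU=G^TY$. Since $\Lambda_vu_v(s)=\omega_gC_g^Ts$, the vectors $u_v(s_X)$ are independent. So $Y$ and $V$ have limits of full column rank. Moreover, $U-A_vY\to0$ and $G^T-V^TA_v\to0$. Lemma 2.2 gives $A_v'\to A_v$ with $A'_vY=U$ and $V^TA'_v=G^T$.

This defines $\theta'$. Under it, $b'_X=x(X,s_X)$. Then (3.2) and Lemma 3.4(1) give $F_{\theta'}b'_X=Q_Tb'_X$. Therefore $E=Q_T-F_{\theta'}$ satisfies

$$E\to P^TP,\qquad Eb'_X=0\quad(X\in\mathcal X).\tag{4.2}$$

*Step 2: enlarging the family.* Let $B_1$ be the span of the $b_\Omega$ for $\Omega\in\mathcal S\cup\mathcal X$, so that $\dim B_1\le2\rho$. Choose a largest $K\subset[m]$ with $\dim(B_1\cap\mathbb R^K)\ge|K|/2$. Then $|K|\le4\rho$.

Let $\mathcal F$ consist of $\mathcal S$, $\mathcal X$ and the singletons from $K$. By (F3), its fits span $B=B_1+\mathbb R^K$. For a nonempty $K'\subset[m]\setminus K$, we have

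$$\dim(B\cap\mathbb R^{K'})=\dim(B_1\cap\mathbb R^{K\cup K'})-\dim(B_1\cap\mathbb R^K).$$

This is at most $2\rho$, and it is less than $|K'|/2$ by the choice of $K$. Hence

$$\dim(B\cap\mathbb R^{K'})<\tfrac12\min(|K'|,4\rho+1).\tag{4.3}$$

Let $B_0=\operatorname{span}\{b_X:X\in\mathcal X\}$. Adding at most $4\rho+1$ further singletons to $\mathcal F$ gives at most $9\rho+1\le D$ non-candidates. By Lemma 4.2,

$$(B+\mathbb R^{K'})\cap\ker P=B_0\qquad\text{whenever }K'\subset[m],\ |K'|\le4\rho+1.\tag{4.4}$$

*Step 3: a surjective derivative.* Let $\mathcal E$ be the space of restrictions to $B$ of symmetric matrices that annihilate $B_0$. For $\tilde P$ with $\tilde PB_0=0$ and an invertible $H$, define

$$\Psi(\tilde P,H)=\Big(\tilde P^T\tilde P\big|_B,\ \big(\|\tilde PH^{-1}e_i\|^2\big)_{i\in[m]\setminus K}\Big)\in\mathcal E\times\mathbb R^{[m]\setminus K}.$$

We show that the derivative of $\Psi$ in $\tilde P$ is onto at $(P,I)$.

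By (4.4), some matrix $Y$ has columns that span a complement of $B_0$ in $B$ and satisfies $Y^TP^TPY=I$. Put $\Pi=YY^TP^TP$, so that $\Pi Y=Y$ and $\Pi B_0=0$. Given a symmetric $\Delta$ with $\Delta B_0=0$, take $\dot P=PYY^T\Delta(I-\Pi/2)$. Then $\dot PB_0=0$, and

$$P^T\dot P+\dot P^TP=\Pi^T\Delta+\Delta\Pi-\Pi^T\Delta\Pi,$$

which agrees with $\Delta$ on $B$. So the first component can be moved arbitrarily.

Next, consider $\dot P=\xi p^T$ with $\xi\perp PB$ and $p\perp B$. These directions leave the first component stationary and move the second by $(2p_i(P^T\xi)_i)_i$. Suppose these vectors do not span $\mathbb R^{[m]\setminus K}$. Then some nonzero $c$, with support $K'\subset[m]\setminus K$, satisfies

$$\operatorname{diag}(c)P^T\xi\in B\cap\mathbb R^{K'}\qquad\text{for all }\xi\perp PB.$$

Choose $K''\subset K'$ of size $\min(|K'|,4\rho+1)$. The restrictions of these vectors to $K''$ form a space of dimension $\dim P(B+\mathbb R^{K''})-\dim PB$. By (4.4), this equals $|K''|-\dim(B\cap\mathbb R^{K''})$, which exceeds $|K''|/2$ by (4.3). So $\dim(B\cap\mathbb R^{K'})>|K''|/2$, contradicting (4.3). The derivative is therefore onto.

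*Step 4: matching everything else.* The fits $b_X$, $X\in\mathcal X$, are independent, because their restrictions to a junction block are. Extend them to a basis $\{b_\Omega:\Omega\in\mathcal F_0\}$ of $B$, with $\mathcal F_0\subset\mathcal F$. Choose $H\to I$ such that $Hb_\Omega=b'_\Omega$ for $\Omega\in\mathcal F_0$.

By (4.2), $H^TEH$ annihilates $B_0$ and tends to $P^TP$. The implicit function theorem gives $\tilde P\to P$ with

$$\Psi(\tilde P,H)=\big(H^TEH|_B,\ (E_{ii})_{i\in[m]\setminus K}\big).$$

Put $P'=\tilde PH^{-1}$ and $Q'=Q(\theta',P')$. Then $Q'-Q_T=P'^TP'-E$ annihilates $HB$, and its diagonal vanishes on $[m]\setminus K$.

By (F1), $b_\Omega(Q')=b'_\Omega$ for $\Omega\in\mathcal F_0$. By (G3), the fits of $\mathcal F$ under $Q'$ span a space of dimension $\dim B$, so they all lie in $HB$. By (F1) again, $b_\Omega$ and $Qb_\Omega$ agree under $Q'$ and $Q_T$ for every $\Omega\in\mathcal F$. Finally, $b_\emptyset=e_0$ and (F3) show that $(Q'-Q_T)e_i=0$ for $i\in\{0\}\cup K$. Hence the whole diagonals agree. $\square$

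We can now prove the theorem. Consider a test in $\mathcal T$, and suppose $T$ avoids every candidate near a subset whose row it reads.

Take a variant of this test, with the pair $(a,a')$. Apply Lemma 4.3 to the subsets it reads, together with $\emptyset$ and $\{a\}$. By (F3), the $a$th columns of $Q(\theta',P')$ and $Q_T$ agree, so the variant receives identical inputs on the two regressions. By (G4), its outcome on $Q_T$ equals its outcome on $Q^*$ for small $\tau$. Also, for small $\tau$, any pair that attains $\mu(\Omega')$ under $Q_T$ attains it under $Q^*$. So the test itself has the same outcome on $Q_T$ and $Q^*$.

Run a deterministic search on $Q^*$. Suppose it stops, after finitely many tests, having examined $q$ subsets. At most $q$ candidates are near these subsets. A uniformly random candidate $T$ fails to avoid a given candidate with probability at most $2\cdot3^{-L}$. It equals the returned subset with probability at most $9^{-L}$.

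Thus, for all but a fraction $(2q+1)3^{-L}$ of the candidates $T$, and for all small $\tau$, the search follows the same path on $Q_T$ and returns a subset other than $T$. By Lemma 3.4(1), that answer is wrong. A correct search must therefore have $2q+1\ge3^L$, which is part 1.

For part 2, apply this argument to each value of the random seed. By Fatou's lemma, the success probability on $Q_T$, averaged over $T$, has upper limit at most $(2q+1)3^{-L}$ as $\tau\to0$. $\square$

## 5 An Algorithm with Tests of Large Arity

The following elementary observation shows that the arity in Theorem 4.1 has to be restricted.

**Proposition 5.1** *A search with finitely many tests, each of arity at most $m+1$, solves (FW) for all $k$ and examines at most $m+1$ subsets.*

**Proof.** Take $Q$ standardized, so that the row of $\Omega$ gives $b_\Omega$ and $Qb_\Omega$. We maintain a set $K$ such that the columns $Qe_i$, $i\in\{0\}\cup K$, are rational functions of the rows examined.

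1. Examine $\emptyset$, and put $K=\emptyset$.
2. Test whether some $\Omega\subset K$ and $i\in[m]\setminus K$ satisfy $(Qb_\Omega)_i\ne0$. If so, examine $\Omega\cup\{i\}$ for the first such pair. Its $i$th coefficient is nonzero, so its row and the known columns determine $Qe_i$. Add $i$ to $K$ and repeat.
3. Otherwise, (2.1) gives $b_\Omega=b_{\Omega\cap K}$ for every $\Omega$. One last test returns the best subset of each size.

Every decision is a semialgebraic function of at most $m+1$ rows. $\square$

By Theorem 4.1, examining polynomially many subsets forces $L=O(\log m)$. The least arity that allows a polynomial number of subsets thus lies between a constant multiple of $m/\log m$ and $m+1$.

## 6 Discussion

Theorem 4.1 concerns exact optimization in the worst case over real data. In $Q^*$ the candidates tie. In $Q_T$ the winner leads by $2\tau^{2L+2}$, where $\tau$ depends on the tests used. The theorem makes no claim about data of known precision, approximate solutions, or the random experiments of Ni and Huo. Methods that process the whole correlation matrix at once, such as the mixed integer approach of Bertsimas et al. (2016), lie outside the model.

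The constant 729 has not been optimized, so the bound is informative only for large $m$. Two questions remain open: the best base of the exponential for small $r$, and whether the factor $\log m$ in Section 5 can be removed. Proposition 5.1 counts subsets only, and its tests may take exponential time to evaluate.

## 7 Conclusion

LBOT improves on LB by reading more of each fitted regression. In an exact search over real data, no countable collection of semialgebraic tests of bounded arity makes the worst-case number of examined subsets subexponential, even for nearly orthogonal designs. To reach a polynomial number, a test must combine at least on the order of $m/\log m$ fits. This is within a logarithmic factor of the number that determines every fit.
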